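# Gaussian Covering Linear Programs with Violations: Exact Local Search and Lower Bounds for Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dense random covering linear programs with $n$ variables, unit costs and $m=\Theta(n)$ constraints with independent Gaussian coefficients, of which $k\le m/4$ may be violated. We prove that, with high probability, a local search finds an exact optimum in time $n^{O(w)}$, where $w=\lceil k^{3/2}n^{-1/2}\ln^{15}n\rceil$. This is polynomial for $k\le n^{1/3}/\ln^{10}n$. The search does not certify its answer. We also prove that branch-and-bound needs $\exp(\Omega(k))$ leaves with high probability, both for $k\le n/\ln^{40}n$ and for $k=\Theta(m)$. This holds with general disjunctions, overlap-removing local cuts, and a root relaxation that has the best possible big-$M$ coefficients and all mixing inequalities. The main tool is a sensitivity theorem for Gaussian linear programs that holds for all small sets of dropped constraints simultaneously.

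## 1 Introduction

A *covering-type $k$-violation linear program* (CKVLP) asks for a cheapest nonnegative vector that satisfies all but $k$ of $m$ covering inequalities. With unit costs, it is the mixed integer program

$$\begin{array}{rl}\min & e^\top x\\ \text{s.t.} & a_i^\top x+z_i\ge 1\quad i=1,\dots,m,\\ & e^\top z\le k,\\ & x\in\mathbb R^n_+,\ z\in\{0,1\}^m,\end{array}\tag{1}$$

where $a_i\ge0$ and $e$ is the vector of ones. Such problems arise when a probabilistic constraint is replaced by a sample [13]. For example, let $a_{ij}$ be the return of asset $j$ in scenario $i$. Then (1) amounts to finding the long-only portfolio with the best sample value-at-risk.

Qiu, Ahmed, Dey and Wolsey [16] proved that CKVLP is strongly $\mathcal{NP}$-hard. Their most difficult class of random instances had dense independent coefficients and unit costs. With $n=20$, $m=200$ and $k=20$, a commercial solver needed more than $4\times10^7$ nodes on average. They attributed this to the many choices of violated constraints that have nearly the same value. They proposed three remedies: coefficient strengthening, mixing inequalities, and a branching rule that reverses violated constraints. Their experiments raise two questions. Are dense random instances really hard to solve? Can the three remedies make branch-and-bound efficient on them?

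Exact algorithms with guarantees have mostly been designed for fixed dimension [5, 14]. The method of Matoušek [14] visits every basis with at most $k$ violations, and its bound is polynomial only when $n$ or $k$ is fixed. Other work gives approximations [1, 6], cutting planes [15], and statistical guarantees for discarding constraints [4]. Random binary programs with a fixed number of rows can be solved in polynomial time [9]. We know of no such result for linear programs with violations in which both $n$ and $k$ grow.

We address both questions for Gaussian coefficients and $m=\Theta(n)$. The following statements hold with high probability.

- **Sensitivity** (Section 3). Dropping any $k\le n/\ln^{30}n$ constraints moves the optimal solution by a relative distance of at most $(k/n)^{1/3}\ln^5n$.
- **Exact local search** (Section 4, Theorem 10). An exchange scheme finds an exact optimum in time $n^{O(w)}$, where $w=\lceil k^{3/2}n^{-1/2}\ln^{15}n\rceil$. The time is polynomial for $k\le n^{1/3}/\ln^{10}n$. It is $n^{O(1)}\exp(o(k))$ for $k=o(n/\ln^{32}n)$.
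- **Branch-and-bound** (Section 5, Theorem 12). With ideal root strengthening, all mixing inequalities, reversed constraints and general disjunctions, branch-and-bound needs $\exp(\Omega(k))$ leaves. This holds for $k\le n/\ln^{40}n$, and for $k=\Theta(m)$ with $k\le m/4$.

The analysis examines a constraint at the optimum of the problem without it. This leave-one-out idea is standard in high-dimensional statistics [11], where it usually relies on curvature of the objective. A linear program has no curvature, so we count changes of basis instead. The count is combined with a sampling argument in the style of Clarkson and Shor [7]. Lemma 8 adapts the isolation arguments of Beier and Vöcking [2]. Section 5 averages the integer points in a leaf, as in [8, 10]. The underlying random matrix games were studied with methods from physics in [3].

Our results are asymptotic, and the logarithmic factors are not optimized. The experiments in [16] use uniform coefficients, whereas our proofs need Gaussian ones.

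## 2 Dense Random Instances

### 2.1 The model

Fix $C_0\ge1$, and assume $n/C_0\le m\le C_0n$ and $1\le k\le m/4$. Put $L=\ln n$. Let $G$ be an $m\times n$ matrix of independent standard normal entries, with rows $g_i$, and let

$$a_{ij}=1+\sigma g_{ij},\qquad 0<\sigma\le 1/(8\sqrt L).$$

We write *w.h.p.* for "with probability tending to one as $n\to\infty$", and always take $n$ large. W.h.p. all $a_{ij}$ lie in $[1/2,3/2]$. The letters $c,C$ denote positive constants that depend only on $C_0$ and may change between lines. Norms are Euclidean or operator norms, $v^+$ is the positive part of $v$, and $\Delta_n$ is the unit simplex. Subscripts on $G$ select rows and columns.

For a proper subset $K$ of the rows, define

$$f(K)=\max_{x\in\Delta_n}\ \min_{i\notin K}\,g_i^\top x=\min_{y\in\Delta_m,\ y_K=0}\ \max_j\,(G^\top y)_j.\tag{2}$$

The covering LP without the rows in $K$ has value $1/(1+\sigma f(K))$. Thus solving (1) means maximizing $f$ over the sets of size $k$.

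Almost surely the two problems in (2) have unique, strictly complementary solutions $x(K)$ and $y(K)$. Their supports $J$ and $I$ have equal size. Together with $t=f(K)$, the solutions are determined by

$$G_{IJ}x_J=te,\qquad G_{IJ}^\top y_I=te,\qquad e^\top x_J=e^\top y_I=1.\tag{3}$$

Let $s_i=g_i^\top x-t$ for $i\notin K$, and let $r_j=t-(G^\top y)_j$. A pair $(I,J)$ with $I\cap K=\emptyset$ is the pair of supports exactly when the solution of (3) has $x_J>0$, $y_I>0$, $s_i>0$ for $i\notin I\cup K$, and $r_j>0$ for $j\notin J$. This gives the following fact.

> **(F)** Given the supports and the rows in $I$, the rows outside $I\cup K$ are independent Gaussian vectors conditioned on $g^\top x>t$. Given the supports and the columns in $J$, the other columns are independent Gaussian vectors conditioned on $g^\top y<t$.

The rows in $K$ are independent of $x(K)$, $y(K)$ and $f(K)$. Passing to the negative transpose exchanges the roles of $x$ and $y$.

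### 2.2 Basic estimates

For a compact set $P$, let $\omega(P)=\mathbb E\max_{x\in P}g^\top x$, where $g$ is standard Gaussian. This *Gaussian width* is invariant under translation of $P$. We use two known results. The first is Gordon's comparison theorem [12] combined with Gaussian concentration. The second is due to Szarek [18].

**Lemma 1.** *(i) Let $P$ be compact with $\|x\|\le R$ on $P$, and let $H$ be a standard Gaussian matrix with $p$ rows. With probability at least $1-2\exp(-N)$, every unit vector $\lambda\in\mathbb R^p$ satisfies*

$$\Big|\max_{x\in P}\lambda^\top Hx-\omega(P)\Big|\le R(\sqrt p+\sqrt{2N}).$$

*(ii) For $p\le\nu/2$, the $p$-th smallest singular value of a standard Gaussian $\nu\times\nu$ matrix is at most $Cp/\sqrt\nu$, with probability at least $1-C\exp(-cp^2)$.*

**Lemma 2.** *There is a constant $C_1\ge1$ such that, with probability at least $1-\exp(-cn)$, we have $\|G\|\le C\sqrt n$ and*

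$$|f(K)|,\ \|x(K)\|,\ \|y(K)\|\le C_1/\sqrt n\qquad\text{for all }|K|\le m/4.$$

*Proof.* The bound on $\|G\|$ is standard. For the rest we use the usual treatment of compressible vectors [17].

Fix a small $\epsilon>0$, and suppose that $x\in\Delta_n$ has $\|x\|\ge\epsilon^{-3/2}/\sqrt n$. Outside its $\lceil\epsilon n\rceil$ largest entries, $x/\|x\|$ has norm at most $\epsilon$. It is therefore within $3\epsilon$ of a fixed net of sparse unit vectors, of size $\exp(C\epsilon\ln(1/\epsilon)n)$.

For each net vector $v$, at least $m/3$ rows have $g_i^\top v\le-1/4$, except with probability $\exp(-cm)$. For small $\epsilon$ this holds throughout the net. Moving $v$ by $3\epsilon$ changes fewer than $m/12$ of these products by more than $1/8$. Hence $\min_{i\notin K}g_i^\top x\le-\|x\|/8$ whenever $|K|\le m/4$.

For every other $x\in\Delta_n$, this minimum is at most $\|Gx\|/\sqrt{m-|K|}\le C/\sqrt n$. Thus $f(K)\le C/\sqrt n$. The transposed argument gives $f(K)\ge-C/\sqrt n$. The bound $-\|x\|/8$ now yields $\|x(K)\|\le C_1/\sqrt n$, and likewise for $y(K)$. □

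From now on, failure probabilities refer to failures within the event of Lemma 2. When we condition on some entries of $G$, we use only those of its bounds that these entries determine.

**Lemma 3.** *Fix $K$ with $|K|\le m/4$. Except with probability $\exp(-cn)$, at least $cn$ of the $r_j$ and at least $cn$ of the $s_i$ are positive.*

*Proof.* By symmetry it suffices to treat the $r_j$. Fix $J$ with $|J|\ge(1-\epsilon)n$, where $\epsilon\le1/2$, and let $u$ be the uniform probability vector on $J$. Let $x^J$ maximize $\min_{i\notin K}g_i^\top x$ over the vectors supported on $J$ with $e^\top x=1$, without sign constraints. It is undefined unless the maximizer exists and is unique. If $x(K)$ has support $J$, then $x^J=x(K)$ by concavity.

Except with probability $\exp(-cn)$, at least $cn$ rows outside $K$ have $g_i^\top u\le-(C_1+1)/\sqrt n$. If $x^J=x(K)$, these rows have $g_i^\top(x^J-u)\ge1/\sqrt n$. Hence $\|x^J-u\|\ge c/\sqrt n$.

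The law of $x^J-u$ is invariant under the rotations of $\mathbb R^J$ that fix $e$. A uniformly oriented vector in $e^\perp$ of length at least $c/\sqrt n$ has all entries at least $-1/|J|$ with probability at most $\exp(-cn)$. This is seen by writing it as a centered and normalized Gaussian vector. So $J$ is the support with probability at most $\exp(-cn)$, where $c$ does not depend on $\epsilon$. A union bound over $J$ finishes the proof for small $\epsilon$. □

## 3 Sensitivity to Dropped Constraints

### 3.1 Small entries

We first show that few variables are close to entering or leaving the basis.

**Lemma 4.** *Fix $K$ with $|K|\le m/4$, and let $\eta>0$ and $N\ge1$ satisfy $\eta n+N\le cn$. Except with probability $4\exp(-N)$, each of the vectors $nx$, $ny$, $\sqrt n\,s$ and $\sqrt n\,r$ has at most $C(\eta n+N)$ entries in $(0,\eta]$.*

*Proof.* We have $\|x\|\ge1/\sqrt n$ and $|t|\le C_1/\sqrt n$. By (F), the positive entries of $\sqrt n\,s$ are conditionally independent with bounded densities. A binomial tail bound proves the statement for $s$. By symmetry, it remains only to treat $y$.

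Call an entry of $ny$ *typical* if it lies in $[b_1,b_2]$, where $b_1=1/(4C_0)$ and $b_2=4C_1^2$. The entries below this interval carry at most a quarter of the mass of $y$, and so do those above it. Hence there are at least $n/(2b_2)$ typical entries. We may assume $\eta\le b_1/2$. Call an ordered quadruple of entries *thin* if its first entry is in $(0,\eta]$ and the other three are typical.

**Claim.** Any $p$ fixed disjoint quadruples are all thin with probability at most $(C\eta)^p$.

*Proof of Claim.* Fix $(I,J)$ with the quadruples contained in $I$. Rotate the four rows of a quadruple by a rotation $O$ of $\mathbb R^4$ that fixes $e$. This preserves the law of $G$. In (3), it leaves $x$, $t$ and $G^\top y$ unchanged and applies $O$ to the four entries of $y$. The only optimality condition that can change is the positivity of these four entries.

The orbit of the four entries of $ny$ is a two-dimensional sphere. Let $\nu$ be its uniform measure. After averaging over independent rotations and summing over $(I,J)$, it suffices to prove $\nu(\text{thin})\le C\eta\,\nu(\text{positive})$ for every such sphere.

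Suppose the sphere contains a thin point $v$. Then its radius is between two positive constants. A coordinate on a two-dimensional sphere is uniformly distributed, so $\nu(\text{thin})\le C\eta$. Now consider the cap of points within $b_1/2$ of $v$. Its last three coordinates are positive. Since $v_1$ is below the mean of the four coordinates, at least half of the cap has first coordinate at least $v_1$. Thus $\nu(\text{positive})\ge c$. ♢

Suppose that $2p$ entries lie in $(0,\eta]$, where $p\le n/(12b_2)$. Then there are at least $p^p(cn)^{3p}$ sequences of $p$ disjoint thin quadruples. The expected number of such sequences is at most $m^{4p}(C\eta)^p$. By Markov's inequality the event has probability at most $(C\eta n/p)^p$. Take $p=\lceil 3C\eta n+N\rceil$. □

### 3.2 The sensitivity theorem

For $T\subseteq B$, define the scaled violations

$$h_T(B)=\sqrt n\,\big(f(B)e-G_Tx(B)\big).$$

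Up to logarithmic factors and small additive terms, the cost of restoring the rows in $T$ is $\|h_T(B)^+\|^2$. The optimal solution moves by at most the cube root of this cost, suitably scaled.

**Theorem 5.** *Let $1\le q\le n/L^{30}$ and $E_0=q^3L^3/n^2$. W.h.p., the following hold for all $K\subseteq B$ with $|B|\le q$, where $T=B\setminus K$ and $E=n^{3/2}(f(B)-f(K))$:*

1. $\|h_B(B)\|^2\le C|B|L$;
2. $\sqrt n\,\|x(B)-x(K)\|\le CL\,((E+E_0)/n)^{1/3}$;
3. $\|h_T(B)^+\|^2\le CL^3(E+E_0)$;
4. $E\le CL^4\|h_T(B)^+\|^2+E_0+1$.

*Proof.* Part 1 follows from the independence of $G_B$ and $x(B)$, Lemma 2 and a union bound.

Write $(x,y,t,I,J)$ for the solution associated with $B$, and use primes for $K$. Since $y'^\top Gx\le t'$ and $g_i^\top x\ge t$ outside $B$,

$$E\le n\|y'_T\|\,\|h_T(B)^+\|.\tag{4}$$

In particular $E\le C\sqrt{nqL}$. Put $\rho=n^{2/3}E^{1/3}+qL$. Then

$$E\le\rho\le n/L^4,\qquad \rho^3/n^2\le4(E+E_0).\tag{5}$$

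Call a pair $(I'',J'')$ with $|I''|=|J''|$ a *$d$-neighbor* of $(I,J)$ if $|I\triangle I''|+|J\triangle J''|\le d$. There are at most $\exp(CdL)$ of these, and at most $\exp(CqL)$ sets $B$. Each claim below holds w.h.p. for all $K\subseteq B$ simultaneously.

**Claim a.** $(I',J')$ is a $C\rho$-neighbor of $(I,J)$.

*Proof of Claim a.* Apply Lemma 4 with $N=CqL$ to all sets of size at most $q$ and all multiples $\eta\le1/L$ of $1/n$. We have

$$t-t'=\sum_iy_is'_i+\sum_jx'_jr_j,$$

and all terms are nonnegative. Each index in $I\setminus I'$ or $J'\setminus J$ gives a term with two positive factors. Either one factor is counted by Lemma 4, or the term exceeds $\eta^2n^{-3/2}$. With $\eta=\lceil\rho\rceil/n$, the number of these indices is at most

$$C(\eta n+qL)+E/\eta^2\le C\rho.$$

Since $|I|=|J|$ and $|I'|=|J'|$, the sets $I'\setminus I$ and $J\setminus J'$ contain the same total number of indices. ♢

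**Claim b.** Both $\|x-x'\|$ and $\|y-y'\|$ are at most $C\rho Ln^{-3/2}$.

*Proof of Claim b.* Fix $B$, and condition on $(I,J)$ and the rows in $I$. For now, let $(I',J')$ be any fixed $d$-neighbor with $d\le n/L$. Condition also on the rows in $I'$, which determine $(x',t')$ through (3). We need only consider the case where $x'\in\Delta_n$ and $\|x'\|\le C_1/\sqrt n$. By Lemma 3, at least $cn$ rows outside $B\cup I\cup I'$ remain, and they are distributed as in (F).

Write $x'=(1+\alpha)x+v$ with $v\perp x$. Then

$$|\alpha|=|e^\top v|\le\sqrt n\|v\|\le C_1,\qquad \|x'-x\|\le(1+C_1)\|v\|.$$

Suppose that $\|v\|>|t-t'|$. A row $g$ with

$$0<g^\top x-t\le\|v\|\qquad\text{and}\qquad g^\top v<-(2C_1+2)\|v\|$$

satisfies

$$g^\top x'-t'=(1+\alpha)(g^\top x-t)+\alpha t+(t-t')+g^\top v<0.$$

The variables $g^\top x$ and $g^\top v$ are independent, so each remaining row has this property with probability at least $c\sqrt n\|v\|$. Thus $x'$ satisfies all remaining rows with probability at most $\exp(-cn^{3/2}\|v\|)$.

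A union bound over $B$, $d$ and the neighbors shows that every neighbor satisfying these rows has

$$\|v\|\le\max\{|t-t'|,\ C(d+q)Ln^{-3/2}\}.$$

Claim a and (5) give the bound for $x$. The argument for $y$ is the same, with the columns outside $J\cup J'$ in place of the remaining rows. ♢

**Claim c.** $\|h_T(B)^+\|\le C\rho^{3/2}L^{3/2}/n$.

*Proof of Claim c.* For a $d$-neighbor $(I',J')$, consider the vectors $v$ supported on $J\cup J'$ for which $G_{I\cap I'}v$ is a multiple of $e$. They form a subspace of dimension at most $d+1$, which does not depend on the rows in $B$. By Lemma 1(i) and a union bound,

$$\|G_Bv\|\le C\sqrt{(d+q)L}\,\|v\|$$

on all these subspaces. Apply this to $v=x'-x$, and use Claims a and b. Since $G_Tx'\ge t'e$,

$$\|h_T(B)^+\|\le\sqrt q\,E/n+\sqrt n\,\|G_T(x'-x)\|\le C\rho^{3/2}L^{3/2}/n.\qquad\diamondsuit$$

**Claim d.** If $E\ge1$, then $n\|y'_T\|\le C\rho^{3/2}L^2/n$.

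*Proof of Claim d.* Put $p=\lceil\rho L^2\rceil$, so that $\max\{n^{2/3},qL^3\}\le p\le n/L$. Let $J_0=J\cap J'$ and $I_0=(I\cup I')\setminus B$. Lemma 2 and Claim a give

$$cn\le|J_0|\le|I_0|\le|J_0|+C\rho.$$

There are at most $2^{m+n}$ square submatrices of $G$. By Lemma 1(ii), w.h.p. every one of order at least $cn$ has $3p$ singular values at most $Cp/\sqrt n$, for every $p$ in the above range.

Take a square submatrix of $G_{I_0J_0}$ that uses all of $J_0$, and the span of the corresponding $3p$ right singular vectors. Impose orthogonality to $e$ and to the other rows of $G_{I_0J_0}$. This leaves a $p$-dimensional subspace $V\subseteq e^\perp$ on which

$$\|G_{I_0J_0}v\|\le Cp\,n^{-1/2}\|v\|.$$

Choose $V$ as a function of $p$, the neighbor and the rows outside $B$. By Lemma 1(i), except with probability $\exp(-cp)$,

$$\max_{v\in V,\ \|v\|=1}\lambda^\top G_{BJ_0}v\ge\tfrac12\sqrt p\,\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^B.$$

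For each $p$, there are only $\exp(o(p))$ choices of $B$ and of a $(Cp/L^2)$-neighbor. So w.h.p. this inequality holds for all choices.

On $J_0$, the vector $G^\top(y'-y)$ equals $(t'-t)e$, which is orthogonal to $V$. The vector $y'-y$ is supported on $I_0\cup T$ and equals $y'_T$ on $T$. Hence

$$y_T'^\top G_{TJ_0}v=-(y'-y)_{I_0}^\top G_{I_0J_0}v\qquad\text{for }v\in V.$$

Maximizing over unit vectors gives $\|y'_T\|\le C\sqrt{p/n}\,\|y'-y\|$. Now use Claim b. ♢

Parts 2 and 3 follow from Claims b and c together with (5). For part 4 we may assume $E\ge\max\{1,E_0\}$. Then Claim d gives $n\|y'_T\|\le CL^2\sqrt E$, and (4) completes the proof. □

For $u\ge1$, define

$$\delta(u)=(u/n)^{1/3}L^5.$$

**Corollary 6.** *Let $1\le q\le n/L^{30}$. W.h.p., whenever $|B\cup B'|\le q$ and $u\ge\max\{1,\ |B\triangle B'|,\ q^{5/3}n^{-2/3}\}$,*

$$n^{3/2}|f(B)-f(B')|\le uL^{11},\qquad \sqrt n\,\|x(B)-x(B')\|\le\delta(u).$$

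*Proof.* Parts 1 and 4 of Theorem 5 give $E\le CqL^5$ for all nested pairs. By part 2, if $T\subseteq B$ and $|B|\le q$, then

$$\sqrt n\,\|x(B)-x(T)\|\le C(q/n)^{1/3}L^{8/3}.$$

Both solutions are independent of $G_T$. By a union bound, $G_T$ stretches their difference by at most $C\sqrt{qL}$. Therefore

$$\|h_T(B)-h_T(T)\|\le Cq^{3/2}L^5/n+Cq^{5/6}n^{-1/3}L^{19/6}\le C\sqrt u\,L^{19/6}.$$

If $|T|\le u$, part 1 now gives $\|h_T(B)\|^2\le CuL^{19/3}$. By part 4, the pair $B\setminus T\subseteq B$ has $E\le CuL^{31/3}$. By part 2, its scaled distance is at most $C(u/n)^{1/3}L^{40/9}$. Finally, compare each of $B$ and $B'$ with $B\cup B'$. □

## 4 Exchange Scheme

Set

$$w=\lceil k^{3/2}n^{-1/2}L^{15}\rceil,\qquad\gamma=n^{-6}.$$

The input to Algorithm 1 is a rational matrix $\tilde G$ whose entries are within $n^{-7}$ of those of $G$. For example, we may round $G$ to $O(\ln n)$ bits. Let $\tilde f$ be the function (2) for $\tilde G$, so that $|\tilde f-f|\le n^{-7}$.

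> **Algorithm 1** Exchange Search
>
> **Input:** $\tilde G$ and $k$
>
> **Output:** a set of $k$ constraints to drop
>
> 1. Let $K$ be any $k$-set.
> 2. While some $k$-set $K'$ with $|K'\setminus K|=w$ has $\tilde f(K')>\tilde f(K)+\gamma/2$, replace $K$ by $K'$.
> 3. Return a $k$-set $K'$ that maximizes $\tilde f$ subject to $|K'\setminus K|\le6w$.

If $3w>k$, Step 3 is exhaustive. We therefore assume $3w\le k$ until Theorem 10. Then $k\le n/(9L^{30})$, and Corollary 6 applies with $q=3k$ to every $u\ge\max\{w,|B\triangle B'|\}$.

Let $K^*$ maximize $f$ among all $k$-sets. Let $R(T)$ maximize $f$ among the $k$-sets containing $T$. In both definitions, break ties lexicographically. The set $R(T)$ does not depend on the rows in $T$. We use it as a reference point, so that a union bound pays only for the distance of a set from $R(T)$.

### 4.1 Comparing two groups of constraints

For a set $B$ and a level $t\le f(B)$, define the convex set

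$$Q(B,t,u)=\{x\in\Delta_n:\ \sqrt n\,\|x-x(B)\|\le\delta(u),\ \ g_i^\top x\ge t\ \ \forall i\notin B\}.$$

It depends only on the rows outside $B$. A *grid level* is a level $t=f(B)-j\gamma$ with $j\in\{0,\dots,n^6\}$. For a $w$-set $T\subseteq B$, put

$$D(T,B)=w+|B\triangle R(T)|,\qquad \zeta(D)=\delta(D)\sqrt{DL}=D^{5/6}n^{-1/3}L^{11/2}.$$

**Lemma 7.** *W.h.p., the following hold for all $B$ with $|B|\le2k$ and all $w$-subsets $T,T'$ of $B$.*

*(i) $\|h_T(B)-h_T(R(T))\|\le C\zeta(D(T,B))$.*

*(ii) If $f(B\setminus T')\le f(B\setminus T)+\gamma$, then*

$$\|h_T(B)^+\|\le\|h_{T'}(B)^+\|+C\zeta(D),\qquad D=\max\{D(T,B),D(T',B)\}.$$

*Proof.* Fix $T$ and condition on the other rows. At most $\exp(CDL)$ sets $B$ have $D(T,B)=D$. Since $D\ge w$, a further factor $\exp(CDL)$ covers the choices of $T$ and of a grid level. Consequently, w.h.p.,

$$\|G_T(x(B)-x(R(T)))\|\le C\sqrt{DL}\,\|x(B)-x(R(T))\|$$

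for all $T$ and $B$. Corollary 6 bounds the right side by $C\zeta(D)/\sqrt n$. The difference of the two values of $f$ contributes at most $\sqrt w\,DL^{11}/n\le C\zeta(D)$ to the norm in (i). This proves (i).

Write $Q_t=Q(B,t,w)$. The same union bound and Lemma 1(i) give

$$\sqrt n\,\Big|\max_{x\in Q_t}\lambda^\top G_T(x-x(B))-\omega(Q_t)\Big|\le C\zeta(D(T,B))\tag{6}$$

for all $T$, $B$, grid levels $t$ and unit vectors $\lambda$.

For (ii), put $t_0=f(B)$ and $t_1=f(B\setminus T)$. If $t_0-t_1\le n^{-7/2}$, then part 3 of Theorem 5 gives

$$\|h_T(B)^+\|\le Ck^{3/2}L^3/n\le C\zeta(w),$$

and we are done. We may also assume $h_T(B)^+\ne0$.

Let $t$ be the grid level in $(t_1-\gamma,t_1]$. By Corollary 6, the point $x(B\setminus T)$ lies in $Q_t$, and $\sqrt{nw}\,(t_0-t)\le C\zeta(w)$. This point satisfies the rows in $T$ at level $t$. Taking $\lambda$ proportional to $h_T(B)^+$ in (6) gives

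$$\|h_T(B)^+\|\le\sqrt n\,\omega(Q_t)+C\zeta(D).\tag{7}$$

Let $\mu=2\gamma/(t_0-t)\le2n^{-5/2}$. By convexity, $Q_{t+2\gamma}$ contains $(1-\mu)Q_t+\mu x(B)$. Since $\omega(Q_t)\le\delta(w)$, inequality (7) remains true with $Q_{t+2\gamma}$ in place of $Q_t$.

Suppose the conclusion of (ii) fails for a large enough constant. Then (6) for $T'$, together with (7), implies

$$\max_{x\in Q_{t+2\gamma}}\lambda^\top(G_{T'}x-t_0e)\ge0\qquad\text{for all }\lambda\ge0.$$

By the minimax theorem, some $x\in Q_{t+2\gamma}$ has $G_{T'}x\ge t_0e$. Thus $f(B\setminus T')\ge t+2\gamma>t_1+\gamma$, a contradiction. □

### 4.2 Analysis of the search

For $i\in K^*$, let $H_i=\sqrt n\,(f(K^*)-g_i^\top x(K^*))$. All these numbers are positive. Otherwise some row could be restored at no cost. Dropping a row in the support of the resulting unique dual solution would then strictly increase $f$, contradicting the optimality of $K^*$.

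Let $\theta_i$ be the $w$-th smallest of the values $H_l$ with $l\in K^*\setminus\{i\}$. Define

$$Z(\eta)=|\{i\in K^*:\ \theta_i\le H_i\le\theta_i+\eta\}|.$$

**Lemma 8.** *For every $\eta>0$, $\ \mathbb EZ(\eta)\le Ck\eta\sqrt L+n^{-6}$.*

*Proof.* Write $g_i=g_i^\perp-\xi e/\sqrt n$, where $g_i^\perp\perp e$ and $\xi$ is standard normal. Condition on everything except $\xi$.

Increasing $\xi$ leaves $f(K)$ unchanged if $i\in K$, and does not increase it otherwise. So the event $i\in K^*$ is an upper half-line in $\xi$, say with endpoint $\xi_0$. On this half-line, $K^*=R(\{i\})$, the value $\theta_i$ is constant, and $H_i$ equals $\xi$ plus a constant. Row $i$ is therefore counted only on a subinterval of length at most $\eta$.

If $\xi_0\le4\sqrt L$, the normal density on the half-line is at most $C\sqrt L$ times the probability of the half-line. Otherwise the half-line has probability at most $n^{-8}$. Thus row $i$ is counted with probability at most $C\eta\sqrt L\,\mathbb P\{i\in K^*\}+n^{-8}$. Sum over $i$. □

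Call a $k$-set $K$ *nearly stable* if there is a set $W\subseteq K$ with $|W|\le w$ such that $f(K')\le f(K)+\gamma$ for every $k$-set $K'\supseteq W$ with $|K'\setminus K|=w$. The exceptional set $W$ ensures that the references $R(T)$ with $|T|=w$ are themselves nearly stable.

**Proposition 9.** *W.h.p., every nearly stable set $K$ has $|K\setminus K^*|<3w$.*

*Proof.* Choose a nearly stable $K$, with exceptional set $W$, that maximizes $D=|K\setminus K^*|$. Suppose that $D\ge3w$. Choose three sets of $w$ rows:

- $T'$ is any $w$-subset of $K\setminus(K^*\cup W)$;
- $T_1$ consists of the rows of $K^*\setminus K$ with the largest $H_i$;
- $T_2$ consists of the rows of $K^*$ with the smallest $H_i$.

Put $B_1=K\cup T_1$ and $B_2=K^*\cup T'$. By the maximality of $D$, every reference satisfies $|R(T)\setminus K^*|\le D$. Hence every parameter $D(T,B)$ used below is at most $5D$.

Near stability gives $f(B_1\setminus T')\le f(B_1\setminus T_1)+\gamma$. The optimality of $K^*$ gives $f(B_2\setminus T_2)\le f(B_2\setminus T')$. By Lemma 7(ii),

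$$\|h_{T_1}(B_1)^+\|\le\|h_{T'}(B_1)^+\|+C\zeta(D),$$

$$\|h_{T'}(B_2)^+\|\le\|h_{T_2}(B_2)^+\|+C\zeta(D).$$

By Lemma 7(i), the vectors $h_{T'}(B_1)$ and $h_{T'}(B_2)$ are within $C\zeta(D)$ of each other. The same holds for $h_{T_j}(B_j)$ and $H_{T_j}$, for $j=1,2$. Therefore

$$\|H_{T_1}\|\le\|H_{T_2}\|+C\zeta(D).$$

With $\theta=\max_{i\in T_2}H_i$, it follows that $\min_{i\in T_1}H_i\le\theta+C\zeta(D)/\sqrt w$. So every $i\in K^*\setminus(K\cup T_1\cup T_2)$ has $\theta_i=\theta$ and $\theta\le H_i\le\theta+C\zeta(D)/\sqrt w$. Thus

$$Z\big(C\zeta(D)/\sqrt w\big)\ge D-2w\ge D/3.$$

Hence, for some $u=3w\cdot2^j\le k$ with $j\ge0$, we have $Z(C\zeta(2u)/\sqrt w)\ge u/3$. By Lemma 8 and Markov's inequality, the probability that such a $u$ exists is at most

$$\sum_uCkL^6n^{-1/3}w^{-1/2}u^{-1/6}+o(1)\le CkL^6n^{-1/3}w^{-2/3}+o(1)\le CL^{-4}+o(1).\qquad\square$$

**Theorem 10.** *In the model of Section 2.1, w.h.p. the following holds for every $\tilde G$ within $n^{-7}$ of $G$ entrywise. Algorithm 1 returns an exact maximizer of $\tilde f$ among $k$-sets after solving $n^{O(w)}$ linear programs, where $w=\lceil k^{3/2}n^{-1/2}\ln^{15}n\rceil$. In particular, it runs in polynomial time if $k\le n^{1/3}/\ln^{10}n$.*

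*Proof.* By Lemma 2, Step 2 makes at most $n^6$ exchanges. Each exchange, and also Step 3, examines $n^{O(w)}$ sets.

For correctness we may assume $3w\le k$. Since $|\tilde f-f|\le n^{-7}$, the set reached in Step 2 is nearly stable, and so is every maximizer of $\tilde f$. By Proposition 9 these sets differ by fewer than $6w$ exchanges. Step 3 therefore finds a maximizer. Finally, $w=1$ when $k\le n^{1/3}/\ln^{10}n$. □

## 5 Difficulty of Branch-and-Bound

### 5.1 The strengthened relaxation

Let $X$ be the projection of the feasible set of (1) onto $x$, and let $v^*$ be the optimal value. We give the solver the ideal form of each root enhancement in [16].

First, put $\ell_i=\min\{a_i^\top x:x\in X\}$. These bounds dominate every output of iterative coefficient strengthening, and they give the inequalities

$$a_i^\top x+(1-\ell_i)z_i\ge1,\qquad i=1,\dots,m.\tag{8}$$

Second, for $\alpha\in\mathbb R^n_+$ let $\beta_i=\min_j\alpha_j/a_{ij}$, and order the rows so that $\beta_1\ge\dots\ge\beta_m$. The mixing inequalities are

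$$\alpha^\top x+\sum_{j=1}^l(\beta_{i_j}-\beta_{i_{j+1}})z_{i_j}\ge\beta_{i_1},\qquad i_1<\dots<i_{l+1}=k+1,\quad l\ge0.\tag{9}$$

Let $\mathcal R$ consist of the points $(x,z)\in\mathbb R_+^n\times[0,1]^m$ that satisfy $e^\top z\le k$, (8), and (9) for every $\alpha$.

**Definition 1.** A convex set $Y\subseteq[0,1]^m$ is *pruned* if $e^\top x\ge v^*$ for all $(x,z)\in\mathcal R$ such that $z\in Y$ and $a_i^\top x\le1$ for each $i$ with $z_i=1$ throughout $Y$. A *certificate* is a family of pruned sets that covers all binary vectors with exactly $k$ ones.

The leaves of a completed branch-and-bound tree over $\mathcal R$ form a certificate. This is so for arbitrary integer disjunctions on $z$, with or without the local cuts $a_i^\top x\le1$ of [16]. The definition does not cover other classes of cuts, or strengthening repeated at the nodes.

### 5.2 The lower bound

Put $\tau=1$ if $k\le n/L^{40}$, and $\tau=(k/m)^3$ otherwise. As before, $K^*$ is an optimal $k$-set.

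**Lemma 11.** *For each constant $\kappa\in(0,1)$ there is a constant $\epsilon_0>0$ such that, with $\epsilon=\epsilon_0\tau$, the following holds w.h.p. There are a set $U$ of $p\ge4k$ rows and a level $t>f(K^*)$ with $|t|\le2C_1/\sqrt n$. For every $W\subseteq U$ with $|W|\le\epsilon p$, some $x\in\Delta_n$ with $\|x\|\le2C_1/\sqrt n$ satisfies*

$$g_i^\top x\ge t\ \ (i\notin U),\qquad g_i^\top x=t\ \ (i\in W),\qquad g_i^\top x\ge t-\kappa k/p\ \ (i\in U).$$

*Proof.* *Case 1: $k\le n/L^{40}$.* Fix a set $U$ of $p=\lceil kL^9\rceil$ rows, and put $x_0=x(U)$. The products $g_i^\top x_0$ for $i\in U$ are conditionally independent Gaussians with variance of order $1/n$. Hence, w.h.p.,

$$\|h_U(U)^+\|^2\ge cp,\qquad \max_{i\in U}|g_i^\top x_0|\le C\sqrt{L/n},$$

and $\|G_Wx_0\|\le C\sqrt{\epsilon\ln(1/\epsilon)\,p/n}$ for all $W\subseteq U$ with $|W|\le\epsilon p$.

Part 3 of Theorem 5 gives $n^{3/2}(f(U)-f(\emptyset))\ge ckL^6$. Parts 1 and 4 give $n^{3/2}(f(K^*)-f(\emptyset))\le CkL^5$. Let $t_1$ be the largest grid level for $U$ that is at most $f(\emptyset)$. Then $t=(t_1+f(U))/2$ exceeds $f(K^*)$.

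By Corollary 6, $x(\emptyset)$ lies in $Q=Q(U,t_1,p)$. Apply Lemma 1(i) with $N=p$ to $G_U$ and the translates $Q(U,\cdot,p)-x_0$, at all grid levels. The error is at most $3\delta(p)\sqrt{p/n}=o(\sqrt{p/n})$. As in the derivation of (7), we obtain $\omega(Q)\ge c\sqrt{p/n}$. The same estimate, used in every direction, shows that the convex set $G_U(Q-x_0)$ contains the centered ball of radius $c\sqrt{p/n}$.

Let $b\in\mathbb R^U$ equal $te-G_Wx_0$ on $W$ and zero elsewhere. If $\epsilon_0$ is small, some $x_1\in Q$ has $G_U(x_1-x_0)=2b$. The point $x=(x_0+x_1)/2$ has the required properties, because $\sqrt{L/n}=o(k/p)$.

*Case 2: $k>n/L^{40}$.* Let $U$ contain all $m$ rows, and put $t=2C_1/\sqrt n$ and $\kappa'=\kappa k/(3m)$. Let

$$P=\{x\in\Delta_n:\ |x_j-1/n|\le\kappa'/n\ \ \forall j\}.$$

Then $\omega(P)\ge\kappa'/2$, and $\|x\|\le2/\sqrt n$ on $P$. Apply Lemma 1(i) to every $G_W$ with $|W|\le\epsilon m$, taking $N=C\epsilon m\ln(1/\epsilon)$. The error is $C\sqrt{\epsilon\ln(1/\epsilon)}$, which is at most $\kappa'/4$ for small $\epsilon_0$. So $G_WP$ contains the centered ball of radius $\kappa'/4$, and this ball contains $te$.

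Finally, w.h.p. all $i$ and all $x\in P$ satisfy

$$|g_i^\top x|\le|g_i^\top e|/n+\kappa'\|g_i\|_1/n\le2\kappa'.$$

Since $t\le\kappa'$, this gives the last requirement. □

**Theorem 12.** *In the model of Section 2.1, w.h.p. every certificate has at least $c\exp(c\tau k)$ members. In particular, it has $\exp(\Omega(k))$ members if $k\le n/\ln^{40}n$, and $\exp(\Omega(n))$ members if $k=\Theta(m)$.*

*Proof.* We first record two properties that hold w.h.p.

*(P1) $\ell_i\le1-\sigma/2$ for all $i$.* Let $x$ be uniform on the columns with $g_{ij}<0$. Then $g_i^\top x\le-0.7$, and $|g_l^\top x|\le0.1$ for all $l\ne i$. So $x/(1-0.1\sigma)$ belongs to $X$ and gives the bound.

*(P2) There is a constant $b\in(0,1)$ such that $\sum_jx_j|g_{ij}-g_{lj}|\ge b$ for all $i\ne l$ and all $x\in\Delta_n$ with $\|x\|\le2C_1/\sqrt n$.* For small $b$, each pair of rows differs by less than $2b$ in at most $n/(16C_1^2)$ columns. By the Cauchy–Schwarz inequality, these columns carry at most half the mass of $x$.

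Apply Lemma 11 with $\kappa=b/128$, and put $\pi=k/p$. Let $Y$ be pruned. Let $\mathcal F$ be the family of $k$-subsets of $U$ whose incidence vectors lie in $Y$, and suppose that it is nonempty. The average $\bar z$ of these vectors belongs to $Y$. Define

$$W=\{i\in U:\ \bar z_i<\pi/2\ \text{ or }\ \bar z_i=1\}.$$

**Claim.** $|W|>\epsilon p$.

*Proof of Claim.* Otherwise take $x$ from Lemma 11, and set $\bar x=x/(1+\sigma t)$. Since $t>f(K^*)$, we have $e^\top\bar x<v^*$. Moreover, $a_i^\top\bar x=1$ whenever $\bar z_i=1$, and

$$a_i^\top\bar x\ge1-4\kappa\sigma\bar z_i\qquad\text{for all }i.\tag{10}$$

So the reversed constraints hold, and (8) holds by (P1). By (10) and (P2), for $i\ne l$,

$$\sum_j\bar x_j\max\{a_{ij},a_{lj}\}\ge1-4\kappa\sigma+b\sigma/4\ge1+b\sigma/8.$$

Fix $\alpha$ and order the rows as in (9). Componentwise, $\alpha\ge\beta_1a_1$ and $\alpha\ge\beta_2\max\{a_1,a_2\}$. Consequently,

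$$\beta_1\le(1+8\kappa\sigma\bar z_1)\,\alpha^\top\bar x,\qquad \beta_2\le(1-b\sigma/16)\,\alpha^\top\bar x.$$

As $8\kappa=b/16$, these give

$$\alpha^\top\bar x\ge\beta_2\qquad\text{and}\qquad\alpha^\top\bar x+(\beta_1-\beta_2)\bar z_1\ge\beta_1.$$

The first inequality implies (9) when $i_1\ge2$, and the second implies it when $i_1=1$. Thus $(\bar x,\bar z)\in\mathcal R$, contradicting that $Y$ is pruned. ♢

Let $\mathsf H$ denote binary entropy and $\mathsf D$ binary relative entropy. Subadditivity of entropy and $e^\top\bar z=k$ give

$$\ln|\mathcal F|\le\sum_{i\in U}\mathsf H(\bar z_i)=p\,\mathsf H(\pi)-\sum_{i\in U}\mathsf D(\bar z_i\|\pi)\le p\,\mathsf H(\pi)-\epsilon k/8.$$

The last step uses $\mathsf D(\bar z_i\|\pi)\ge\pi/8$ for $i\in W$. Since $\binom pk\ge\exp(p\,\mathsf H(\pi))/\sqrt{8k}$, at least $\exp(\epsilon k/8)/\sqrt{8k}$ pruned sets are needed to cover the $k$-subsets of $U$. Either $\tau=1$ or $\tau k$ is much larger than $\ln k$. In both cases this number is at least $c\exp(c\tau k)$. □

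## 6 Concluding Remarks

On dense Gaussian instances with $m=\Theta(n)$ and $k=n^a$, where $0<a<1/3$, local search finds the exact optimum in polynomial time with high probability. On the same instances, branch-and-bound with the three enhancements of [16] needs $\exp(\Omega(n^a))$ leaves. This agrees with the observation in [16] that the solver spends its time proving optimality.

Three questions remain open. Algorithm 1 gives no certificate, and we do not know whether another proof system certifies these optima efficiently. We do not know whether the exponent $1/3$ is best possible; in particular, Theorem 10 gives no improvement when $k$ is proportional to $m$. Finally, our proofs use rotation invariance, so uniform coefficients will need a different argument.
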